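# The Spectral Threshold for Clustering in Symmetric Transformer Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study self-attention on the sphere when the value and query–key matrices equal one symmetric matrix $A$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Chen, Lin, Polyanskiy and Rigollet ruled out spurious local maxima of the energy when $\lambda_3=\|A\|$. We show that the limit to improving this hypothesis is $\|A\|\tanh\|A\|$. For positive semidefinite $A$, any number of tokens cluster almost surely if $\lambda_3>\lambda_1\tanh\lambda_1$, and this fails if $\lambda_2<\lambda_1\tanh\lambda_1$. Outside a bounded, dimension-independent window of values of $\lambda_1$, the condition $\lambda_2>\lambda_1\tanh\lambda_1$ already suffices. When the top eigenvalue is triple, we also find the exact threshold for the most negative eigenvalue.

## 1. Introduction

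Self-attention, the basic operation of the transformer [V+17], moves each token toward a weighted average of the others. In the continuous-depth model of [GLPR25], tokens are interacting particles on $\mathbb S^{d-1}$, $d\ge2$. When the value and query–key matrices are the same symmetric matrix $A\neq0$, they obey
$$
\dot x_i=\mathbf P_{x_i}\Big[\frac1n\sum_{j=1}^n e^{\langle Ax_i,x_j\rangle}Ax_j\Big],\qquad \mathbf P_x y=y-\langle x,y\rangle x. \tag{1.1}
$$
The inverse temperature is absorbed in $A$. This system and its mean-field version are gradient ascents of
$$
\mathsf E[\mu]=\frac12\iint e^{\langle Ax,y\rangle}\,d\mu(x)\,d\mu(y).
$$
Dividing by the softmax denominator changes only the metric, so our finite-token results hold for that model too.

For $A=\beta I$ with $\beta>0$, almost every initialization of (1.1) ends in a single cluster. See [MTG18, CRMB24, GLPR25] for $d\ge3$ and [PRY25] for $d=2$. For other matrices, Chen, Lin, Polyanskiy and Rigollet [CLPR25, Theorem 3.1] proved that every local maximum is a point mass provided
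$$
\lambda_1=\lambda_2=\lambda_3\ge|\lambda_d|. \tag{1.2}
$$
This partially answers the non-causal analogue of [KPR24, Conjecture 2], which predicts a single cluster when the top eigenvalue is multiple.

Some hypothesis is needed. A sufficiently negative eigenvalue can make the global maximizer differ from a point mass [BKK+25, Remark 3.5]. Kuehn and Yoon [KY26] characterized the local stability of antipodal two-cluster states. They also proved convergence for initial data in a cone when $\lambda_1$ is dominant, and for two tokens when $A$ is negative definite.

Condition (1.2) is destroyed by a generic perturbation of $A$, so it is natural to ask how far it can be relaxed. Two equal antipodal clusters set a limit. We prove matching converses: in the regimes described below, once this one configuration is unstable, so is every measure other than a point mass. To our knowledge, this is the first almost-sure clustering theorem for (1.1) that holds for all $n$ on an open set of matrices.

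Section 2 states the results and gives the limiting example. Section 3 treats general nonlinearities, and Section 4 treats low temperature.

## 2. Clustering in attention dynamics with a learned matrix

Write
$$
\rho=\|A\|,\qquad \tau=\tanh\rho,\qquad \lambda_*=\rho\tau,\qquad K(x,y)=e^{\langle Ax,y\rangle}.
$$
Integrals are taken against $\mu$ or $\mu\otimes\mu$ unless stated otherwise. A probability measure $\mu$ is *critical* if, for $x\in\operatorname{supp}\mu$,
$$
\int K(x,y)Ay\,d\mu(y)=\Lambda(x)x,\qquad \Lambda(x):=\int K(x,y)\langle Ax,y\rangle\,d\mu(y). \tag{2.1}
$$
At a critical point, the second variation along a tangent field $v$ is [CLPR25, Lemma 3.3]
$$
\begin{aligned}
\mathcal H(v)&=\mathcal L(v)+\frac12\iint K\,\big(\langle Av(x),y\rangle+\langle Ax,v(y)\rangle\big)^2,\\
\mathcal L(v)&=\iint K\,\langle Av(x),v(y)\rangle-\int\Lambda|v|^2 .
\end{aligned} \tag{2.2}
$$
We call a critical $\mu$ *stable* if $\mathcal H(v)\le0$ for all smooth tangent $v$. By density in $L^2(\mu)$, this extends to all bounded Borel tangent fields on the support. Local maxima are stable. We call $A$ *benign* if every stable measure is $\delta_\xi$ with $A\xi=\lambda_1\xi$. This is the property that [CLPR25] proves under (1.2).

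If $A$ is benign, then **for every $n$ and almost every initial condition, all tokens in (1.1) converge to one top eigenvector.** Indeed, gradient ascent of an analytic function on a compact analytic Riemannian manifold converges [Łoj63]. For almost every initial condition, its limit has a negative semidefinite Hessian, by the center-stable manifold theorem [Shu87, Theorem III.7]; see also [GLPR25]. The empirical measure of such a limit is stable.

**Theorem 2.1.** *There is an absolute constant $\rho_0$ such that the following holds for every $d\ge2$ and every positive semidefinite $A$.*

1. *If $\lambda_2<\lambda_1\tanh\lambda_1$, then $A$ is not benign. For every even $n$, a nonempty open set of initial conditions does not converge to a single cluster.*
2. *If $d\ge3$ and $\lambda_3>\lambda_1\tanh\lambda_1$, then $A$ is benign.*
3. *If $\lambda_2>\lambda_1\tanh\lambda_1$, and either $\lambda_1<\frac12\log3$ or $\lambda_1\ge\rho_0$, then $A$ is benign.*

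For instance, let $A=\beta B$, where $B\succeq0$ has eigenvalues $1>b_2\ge b_3\ge\cdots$ and $b_2>0$. If $b_2=b_3$ or $b_2\le\frac12$, the transition occurs exactly at $\beta=\operatorname{artanh}b_2$. At low temperature, parts 1 and 3 say that only the gap $\lambda_1-\lambda_2$ matters, and that its critical value is $2\lambda_1/(e^{2\lambda_1}+1)$. In particular, a double top eigenvalue suffices there.

The next result gives the optimal form of the bound on $|\lambda_d|$ in (1.2).

**Theorem 2.2.** *Let $A$ be symmetric with $\lambda_1=\lambda_2=\lambda_3>0$. If $\lambda_d\tanh\lambda_d<\lambda_1$, then $A$ is benign. If $\lambda_d\tanh\lambda_d>\lambda_1$, the conclusions of Theorem 2.1(1) hold.*

For small $\lambda_1$, this allows $|\lambda_d|$ to be as large as about $\sqrt{\lambda_1}$.

Both negative statements come from the following example. Its finite-token linearization is the balanced case of the one studied in [KY26, Section 5]. We include the short computation.

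**Example 2.3** (Two antipodal clusters). Let $A\xi=\iota\rho\xi$ with $|\xi|=1$ and $\iota=\pm1$. Suppose that all eigenvalues of $A$ on $\xi^\perp$ are less than $\lambda_*$. This applies to a top eigenvector in Theorem 2.1(1), and to a bottom eigenvector in the second half of Theorem 2.2.

Place the tokens at $x_i=\varsigma_i\xi$, where the signs $\varsigma_i$ sum to zero. With $\bar k=\cosh\rho$, we have $K(x_i,x_j)=\bar k(1+\iota\tau\varsigma_i\varsigma_j)$. The configuration is critical with $\Lambda=\bar k\lambda_*$. For $v_i\perp\xi$, put $\bar v=\frac1n\sum v_i$ and $\hat v=\frac1n\sum\varsigma_iv_i$. The squared term in (2.2) vanishes, and the Hessian is
$$
\bar k\Big[\langle A\bar v,\bar v\rangle+\iota\tau\langle A\hat v,\hat v\rangle-\frac{\lambda_*}{n}\sum_i|v_i|^2\Big]. \tag{2.3}
$$
Since $\frac1n\sum|v_i|^2\ge|\bar v|^2+|\hat v|^2$, this form is nonpositive. Thus $\frac12(\delta_\xi+\delta_{-\xi})$ is stable.

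The kernel of (2.3) consists of the vectors $v_i=\varsigma_i\hat v$ with $A\hat v=\iota\rho\hat v$. This is exactly the tangent space of the compact critical manifold $\mathcal M$ obtained by varying $\xi$ in its eigenspace. Hence the energy off $\mathcal M$, in a small closed neighborhood of it, is strictly below its value on $\mathcal M$. Trajectories starting close enough to $\mathcal M$ cannot leave this neighborhood.

The obstruction persists for densities when the eigenvalue $\iota\rho$ is simple. Write the mean-field flow as an ODE for characteristics in $L^\infty([0,1];\mathbb S^{d-1})$. Linearize at the state equal to $\xi$ on $[0,p]$ and $-\xi$ on $(p,1]$. On functions with mean zero on each interval, the linearization is multiplication by $-\Lambda$. On functions constant on each interval, it is a finite matrix. All eigenvalues are negative at $p=\frac12$ by (2.3), and hence for nearby $p$. Every measure with masses $p$ and $1-p$ in sufficiently small caps around $\pm\xi$ therefore converges exponentially to $p\delta_\xi+(1-p)\delta_{-\xi}$. This includes smooth densities with nonzero mean, and it occurs for arbitrarily small $\|A\|$. So the convergence theorem [CLPR25, Theorem 3.4], whose value matrix is $I$, does not extend to value matrix $A$.

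We close with the limitations of these results. For $A\succeq0$, we do not decide the equality case $\lambda_2=\lambda_*$. Nor do we decide whether $\lambda_2>\lambda_*$ alone suffices when $\frac12\log3\le\lambda_1<\rho_0$. The constant $\rho_0$ comes from a compactness argument and is not computed. For infinitely many tokens, our positive results describe the stable measures and do not assert convergence.

## 3. Stable measures of general transformer models

As in [CLPR25], replace the exponential by a $C^2$ function $\phi$ with $\phi'>0$ and $\phi''\ge0$. In this section,
$$
K(x,y)=\phi'(\langle Ax,y\rangle),\qquad k_\pm=\phi'(\pm\rho),\qquad \tau=\frac{k_+-k_-}{k_++k_-},\qquad\lambda_*=\rho\tau .
$$
Formulas (2.1) and (2.2) remain valid, with $\phi''(\langle Ax,y\rangle)$ as the weight of the squared term. In particular, $\mathcal L\le0$ on tangent fields at a stable measure. When $\tau>0$, Example 2.3 carries over with $\bar k=(k_++k_-)/2$.

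**Theorem 3.1.** *The matrix $A$ is benign in each of the following cases:*

- *(a) $\lambda_1=\lambda_2=\lambda_3>\lambda_*$;*
- *(b) $K$ is a positive semidefinite kernel and $\lambda_3>\lambda_*$;*
- *(c) $K$ is a positive semidefinite kernel, $\lambda_2>\lambda_*$, and $\tau<\frac12$.*

The kernel $e^{\langle Ax,y\rangle}$ is positive semidefinite when $A\succeq0$. So this theorem gives the positive half of Theorem 2.2, Theorem 2.1(2), and the first case of Theorem 2.1(3).

### 3.1. Critical points

From now on, $\mu$ is stable and $\lambda_2>0$. Put
$$
Kf(x)=\int K(x,y)f(y)\,d\mu(y),\qquad [f,g]=\int f\,Kg .
$$
The matrix $S=\iint K\,xy^\top$ is symmetric, and so is $AS=\int\Lambda\,xx^\top$. Hence $A$ and $S$ commute. Choose a common orthonormal eigenbasis $e_1,\dots,e_d$, with $Ae_k=\lambda_ke_k$ and $Se_k=\sigma_ke_k$. Order it so that $\sigma_k$ is nonincreasing within each eigenspace of $A$. Subscripts now denote coordinates in this basis. On the support,
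$$
\lambda_kKx_k=\Lambda x_k,\qquad [x_j,x_k]=\sigma_k\delta_{jk},\qquad \int\Lambda x_jx_k=\lambda_k\sigma_k\delta_{jk}. \tag{3.1}
$$

**Lemma 3.2.** *We have $\Lambda>0$ almost everywhere. If $A\succeq0$, then for every $x\in\operatorname{supp}\mu$ and every unit $u\perp x$,*
$$
\int\phi''(\langle Ax,y\rangle)\langle u,Ay\rangle^2\,d\mu(y)\le\Lambda(x). \tag{3.2}
$$

*Proof.* Suppose $\{\Lambda\le0\}$ has positive measure. Choose a point $x^0$ all of whose neighborhoods meet this set in positive measure, and a unit $u\in\operatorname{span}(e_1,e_2)$ orthogonal to $x^0$. Let $B$ be the intersection of the set with a small ball around $x^0$, and put $v(x)=\mathbf 1_B(x)\mathbf P_xu$. Since $\langle Au,u\rangle>0$, we get $\mathcal L(v)>0$, a contradiction.

For (3.2), take $v(y)=\mathbf 1_B(y)\mathbf P_yu$ with balls $B$ shrinking to $x$. Then $\mathcal H(v)/\mu(B)$ converges to the left side of (3.2) minus its right side, plus
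$$
\mu(\{x\})\big(K(x,x)\langle Au,u\rangle+\phi''(\langle Ax,x\rangle)\langle Au,x\rangle^2\big)\ge0.\qquad\square
$$

### 3.2. Main tools

Define
$$
\theta=\inf_a\frac{\int\Lambda a^2}{[a,a]},
$$
where $a\ge0$ is bounded, Borel, and not almost everywhere zero.

Part (i) of the next lemma is a variational form of Hopf's eigenvalue bound for positive kernels [Hop63]. It is where the threshold enters. The test field for a vanishing coordinate in (ii) is the familiar rank-deficiency argument from low-rank optimization [JBAS10].

**Lemma 3.3.**

- *(i) If $x_k$ takes both signs on the support, then $\theta\le\tau|\lambda_k|$.*
- *(ii) If $\lambda_k>0$ and $x_k$ does not take both signs, then $\theta\ge\lambda_k$.*
- *(iii) If $\mu$ is not a point mass, every $x_k$ with $\lambda_k>\lambda_*$ takes both signs.*

*Proof.* (i) Write $x_k=pg-qh$, where $p,q>0$ and $g,h$ are probability densities with $gh=0$. The numbers $[g,g]$, $[g,h]$, $[h,h]$ lie in $[k_-,k_+]$, and $(1-\tau)k_+=(1+\tau)k_-$. Pairing (3.1) with $g$ and $h$ gives
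$$
\int\Lambda g^2=\lambda_k\Big([g,g]-\frac qp[g,h]\Big),\qquad \int\Lambda h^2=\lambda_k\Big([h,h]-\frac pq[g,h]\Big).
$$
If $\lambda_k\ge0$, take $a=g+h$. Then
$$
\int\Lambda a^2\le\lambda_k\big([g,g]+[h,h]-2[g,h]\big)\le\tau\lambda_k[a,a].
$$
If $\lambda_k<0$, take $a=pg+qh$. Since $p^2+q^2\ge2pq$,
$$
\int\Lambda a^2=|\lambda_k|\big(2pq[g,h]-p^2[g,g]-q^2[h,h]\big)\le\tau|\lambda_k|[a,a].
$$

(ii) If $x_k\equiv0$, the field $ae_k$ is tangent, and $\mathcal L(ae_k)\le0$ is the claim. Otherwise we may assume $x_k\ge0$. Then $\Lambda x_k=\lambda_kKx_k>0$, so $x_k>0$ throughout the support. Integrate
$$
2a(x)a(y)\le a(x)^2\frac{y_k}{x_k}+a(y)^2\frac{x_k}{y_k}
$$
against $\lambda_kK$ to get $\lambda_k[a,a]\le\int\Lambda a^2$.

(iii) Suppose no coordinate takes both signs. By (3.1) and Lemma 3.2, each nonzero coordinate has $\lambda_k>0$, and so vanishes nowhere on the support. The orthogonality in (3.1) allows only one such coordinate, which makes $\mu$ a point mass. Therefore some coordinate takes both signs, and (i) gives $\theta\le\lambda_*$. Now apply (ii). $\square$

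**Lemma 3.4.** *If $K$ is positive semidefinite, then $\theta\ge\lambda_2/2$.*

*Proof.* Let $u(x)$ be a Borel unit tangent field with values in $\operatorname{span}(e_1,e_2)$. Summing $\mathcal L(au_ju)\le0$ over $j=1,2$ gives
$$
\int\Lambda a^2\ge\sum_{j,k\le2}\lambda_k[au_ju_k,au_ju_k]\ge\lambda_2\sum_{j\le2}[au_j^2,au_j^2]\ge\frac{\lambda_2}2[a,a].\qquad\square
$$

The last tool removes the anisotropy among the top eigenvalues. We add a suitable infinitesimal rotation to each test field. The second variation then dominates that of an isotropic model with modified weights, and these weights remain positive down to the threshold.

**Lemma 3.5.** *Suppose $K$ is positive semidefinite, $\mu$ is not a point mass, and $\lambda:=\lambda_m>\lambda_*$. Define*
$$
\psi_k=\sigma_k^{-1/2}Kx_k\quad(k\le m),\qquad \widetilde K(x,y)=\lambda K(x,y)+\sum_{k\le m}(\lambda_k-\lambda)\psi_k(x)\psi_k(y).
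$$
*Let $\widetilde{\mathcal L}$ be obtained from $\mathcal L$ by replacing $\lambda_kK$ with $\widetilde K$ in each component $k\le m$. Then $\widetilde Kx_k=\Lambda x_k$ for $k\le m$, and*
$$
\widetilde K\ge\lambda K-\tfrac12(\rho-\lambda)(k_+-K)\ge\tfrac12(k_++k_-)(\lambda-\lambda_*)>0. \tag{3.3}
$$
*Given a tangent field $v$, let $\Omega$ be the antisymmetric matrix supported on the first $m$ coordinates with $\Omega_{jk}=-\sigma_k^{-1/2}\int v_j\psi_k$ for $k<j\le m$. Then*
$$
\widetilde{\mathcal L}(v)\le\mathcal L(v+\Omega x). \tag{3.4}
$$

*Proof.* Lemmas 3.2 and 3.3(iii) give $\sigma_k>0$ for $k\le m$. By (3.1), $\int\psi_jx_k=\sqrt{\sigma_k}\,\delta_{jk}$, which proves $\widetilde Kx_k=\Lambda x_k$.

The signed measures $\sigma_k^{-1/2}x_k\mu$ are orthonormal for the form defined by $K$. Bessel's inequality gives, for every finite signed measure $\nu$,
$$
\sum_{k\le m}\Big(\int\psi_k\,d\nu\Big)^2\le\iint K\,d\nu\,d\nu. \tag{3.5}
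$$
For $\nu=\delta_x-\delta_y$, the right side is at most $2(k_+-K(x,y))$. Together with $\psi_k(x)\psi_k(y)\ge-\frac14(\psi_k(x)-\psi_k(y))^2$, this proves (3.3). (This estimate is a variant of Wielandt's inequality.)

Put $w=v+\Omega x$. The components of $\Omega x$ lie in the kernel of $\widetilde K-\Lambda$, so $\widetilde{\mathcal L}(w)=\widetilde{\mathcal L}(v)$. The numbers $c_{jk}=\int w_j\psi_k$ vanish for $k<j\le m$. By (3.5),
$$
\mathcal L(w)-\widetilde{\mathcal L}(w)=\sum_{j\le m}\Big((\lambda_j-\lambda)[w_j,w_j]-\sum_{k\le m}(\lambda_k-\lambda)c_{jk}^2\Big)\ge\sum_{j\le k\le m}(\lambda_j-\lambda_k)c_{jk}^2\ge0.\quad\square
$$

### 3.3. Proof of Theorem 3.1

A critical point mass sits at an eigenvector $\xi$, and there
$$
\mathcal H(v)=K(\xi,\xi)\big(\langle Av,v\rangle-\langle A\xi,\xi\rangle|v|^2\big).
$$
It is stable only if $\xi$ is a top eigenvector. Suppose now that $\mu$ is not a point mass.

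In case (c), Lemmas 3.3 and 3.4 give $\lambda_2/2\le\theta\le\tau\lambda_2$, a contradiction.

In case (b), apply Lemma 3.5 with $m=3$. In case (a), set $\widetilde K=\lambda_1K$ and $\widetilde{\mathcal L}=\mathcal L$. In both cases $\widetilde K>0$, $\widetilde Kx_k=\Lambda x_k$ for $k\le3$, and $\widetilde{\mathcal L}\le0$ on tangent fields.

We can now average over directions as in [MTG18, CRMB24]. Let $z,z'$ be the projections of $x,y$ on $\operatorname{span}(e_1,e_2,e_3)$, and let $c$ be the cosine of their angle. For $j\le3$, take the tangent field
$$
v^j(x)=|z|e_j-x_jz/|z|,
$$
set to zero where $z=0$. Then $\sum_j\langle v^j(x),v^j(y)\rangle=|z||z'|(1+c^2)$ and $\sum_j|v^j|^2=2|z|^2$. Also $\int\Lambda|z|^2=\iint\widetilde K|z||z'|c$. Therefore
$$
0\ge\sum_{j\le3}\widetilde{\mathcal L}(v^j)=\iint\widetilde K\,|z||z'|(1-c)^2 .
$$
All nonzero projections of points of the support thus have the same direction. So $x_1$ does not take both signs, contrary to Lemma 3.3(iii). $\square$

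## 4. Two eigenvalues at low temperature: Proof of Theorem 2.1(3)

With only two directions, the averaged second variation has the wrong sign on nearby pairs of tokens. We compensate using the fact that each token satisfies the first- and second-order conditions for a maximum of the potential $\Phi=K1$. On the circle, [PRY25] exploits this through the gaps between consecutive tokens. Here we use a moment inequality that holds in every dimension.

Let $\phi=\exp$, $A\succeq0$ and $\lambda:=\lambda_2>\rho\tanh\rho$. Then
$$
0\le\varepsilon:=\rho-\lambda<\frac{2\lambda}{e^{2\rho}-1}. \tag{4.1}
$$
Assume, for a contradiction, that $\mu$ is stable and is not a point mass. Throughout, $\rho$ is large, and in particular $\lambda\ge\rho/2$. Constants are absolute, and $o(1)$ tends to zero as $\rho\to\infty$, uniformly in all other data, including $d$. We use Lemma 3.5 with $m=2$ and write $\psi=\psi_1$.

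### 4.1. The averaged second variation

**Lemma 4.1.** *We have $\sigma_1\ge e^{-2\rho}/64$ and $|\psi(x)|\le\min\{e^{\rho/2},\,8e^\rho\Phi(x)\}$.*

*Proof.* By (3.1), $\mathcal L(x_ke_1-x_1e_k)=(\lambda_1-\lambda_k)(\sigma_k-\sigma_1)$. With our ordering of the basis, this gives $\sigma_k\le\sigma_1$ for all $k$.

Let $\ell=\max_{|u|=1}\int|\langle u,x\rangle|$. The kernel $K-1$ is positive semidefinite, so $[f,f]\ge(\int f)^2$. Lemma 3.4, applied to $a=|\langle u,x\rangle|$ for a maximizing $u$, yields
$$
\rho\sigma_1\ge\int\Lambda a^2\ge\rho\ell^2/4 .
$$
Also $\Lambda\le\rho e^\rho\ell$, and hence
$$
0\ge\mathcal L(\mathbf P_xe_1)\ge\rho(1-\ell)^2-\rho e^\rho\ell .
$$
Thus $\ell\ge e^{-\rho}/4$, which proves the first claim. The bounds on $\psi$ follow from (3.5) with $\nu=\delta_x$, and from $|Kx_1|\le\Phi$. $\square$

For $j=1,2$, let $\omega_j(x_1e_2-x_2e_1)$ be the rotation that Lemma 3.5 attaches to the field $\mathbf P_xe_j$. Lemma 4.1 gives $|\omega_j|\le8e^{3\rho/2}$, so $\rho\varepsilon|\omega_j|=o(1)$.

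Let $z,z'$ now denote the projections of $x,y$ on $\operatorname{span}(e_1,e_2)$, and set
$$
s=\langle Ax,y\rangle,\qquad \gamma=\sum_{k\ge3}\lambda_kx_ky_k,\qquad \kappa=\frac{\widetilde K}{K}=\lambda+\varepsilon\frac{\psi(x)\psi(y)}{K},
$$
$$
\zeta=\tfrac14|z+z'|^2,\qquad \delta=\tfrac14|z-z'|^2,\qquad p=\langle z,z'\rangle=\zeta-\delta,\qquad h=1-\zeta-\delta .
$$
Note that $h=\frac12\sum_{k\ge3}(x_k^2+y_k^2)$, so $|\gamma|\le\lambda h$.

Expanding in coordinates gives
$$
\sum_{j\le2}\widetilde{\mathcal L}(\mathbf P_xe_j)=\iint K\big(\kappa(2h+p^2)+p\gamma\big)-\int\Lambda(2-|z|^2).
$$
Substitute $\Lambda(x)=\int K(\kappa p+\gamma)\,d\mu(y)$ and symmetrize in $x,y$. By (2.2) and (3.4), stability along the two rotated fields implies
$$
\iint KF\le0,\qquad F=F_0+F_1, \tag{4.2}
$$
where
$$
F_0=2\kappa h-2(1-\zeta)(\kappa p+\gamma),
$$
$$
F_1=\frac12\sum_{j\le2}\big[(\lambda_j-s)(x_j+y_j)-\varepsilon\omega_j(x_1y_2+x_2y_1)\big]^2 .
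$$

Introduce the rescaled quantities $R=2(\rho-s)\in[0,4\rho]$ and $D=\rho|x-y|^2$. Since $\rho p+\gamma=s+\varepsilon x_2y_2$,
$$
2F=2R(1-\zeta)-4\rho\delta+\zeta R^2+O\big(\varepsilon|\psi(x)\psi(y)|/K\big)+o(1).
$$
Moreover, because $0\le\lambda_k\le\rho$,
$$
R=4\rho\delta+2\varepsilon x_2y_2+\sum_{k\ge3}(\rho x_k^2+\rho y_k^2-2\lambda_kx_ky_k)\ge4\rho\delta-2\varepsilon+\tfrac12(D-4\rho\delta).
$$
Together with $4\rho\delta\le D$, this gives
$$
0\le4\rho\delta\le R-|R-D|+4\varepsilon. \tag{4.3}
$$
We conclude that
$$
2F\ge G-C\varepsilon\frac{|\psi(x)\psi(y)|}{K}-o(1),\qquad G:=(1-\zeta)R+\zeta(R^2-R)+|R-D| . \tag{4.4}
$$
As $0\le\zeta\le1$, we have
$$
G\ge R-1\ \text{ always},\qquad G\ge R\ \text{ if }R\ge2,\qquad G\ge\max\{D-1,\,R^2-D\}\ \text{ if }R\le2. \tag{4.5}
$$

### 4.2. A moment inequality

Let $\chi(w)=w(1-w/4)e^w$ for $w\le4$, and $\chi(w)=0$ for $w>4$. This function is bounded and Lipschitz. For $q>0$, put
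$$
\alpha=\frac q4+\frac{q^2}{48},\qquad b=q-\alpha .
$$

**Lemma 4.2.** *There is $q_0\in(1,\frac32]$ with the following property. If $0<q\le q_0$ and a random variable $t$ satisfies $\mathbb Et=0$ and $\mathbb E\chi(\sqrt q\,t-b)\ge0$, then $\mathbb Et^4>1$.*

*Proof.* The function $1+\frac34w+\frac14w^2+\frac1{24}w^3-(1-\frac w4)e^w$ and its first three derivatives vanish at $0$. Its fourth derivative is $we^w/4$, so it has the sign of $w$. Hence, for all real $w$,
$$
\chi(w)\le P(w):=w+\tfrac34w^2+\tfrac14w^3+\tfrac1{24}w^4 .
$$

Write $m_k=\mathbb Et^k$ and suppose $m_4\le1$. Since $m_3=\mathbb E[t(t^2-m_2)]$, we have $m_3^2\le m_2(1-m_2^2)\le2(1-m_2)$. Put $c_2=\frac34(1-b+\frac{b^2}3)>0$ and $c_3=\frac14(1-\frac{2b}3)$. Expanding $P$ at $-b$, using $m_2\le1-m_3^2/2$, and maximizing over $m_3$, we get
$$
\begin{aligned}
\mathbb EP(\sqrt q\,t-b)&=P(-b)+qc_2m_2+q^{3/2}c_3m_3+\frac{q^2}{24}m_4\\
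&\le P(-b)+qc_2+q^2\Big(\frac{c_3^2}{2c_2}+\frac1{24}\Big).
\end{aligned}
$$
For $0\le b\le2$ we have $c_3^2/(2c_2)\le\frac1{24}(1-\frac b3)$. The last bound is therefore at most $q^2\Psi(q)$, where
$$
\Psi(q)=\frac5{48}+\Big(\frac{b^4}{24q^2}-\frac b{72}\Big)-\frac{\alpha b(3-b)}{4q^2}.
$$

For $q\le1$, the inequality $b\le\frac34q$ bounds the bracket by $\frac34(\frac9{512}-\frac1{72})<0.003$. It also gives
$$
\frac{\alpha b(3-b)}{4q^2}\ge\frac9{64}\Big(1-\frac q{36}\Big)\Big(1+\frac q{12}\Big)\Big(1-\frac q4\Big)\ge\frac{455}{4096}>0.111,
$$
since the product is decreasing in $q$. As $\frac5{48}<0.105$, we have $\Psi<0$ on $(0,1]$, and by continuity on some $(0,q_0]$ with $q_0>1$. This contradicts the hypothesis on $\chi$. $\square$

Fix this $q_0$. Two points of the support are called *neighbors* if $0<D(x,y)\le q_0$.

### 4.3. Tokens without a neighbor

**Lemma 4.3.** *We have $F(x,x)\ge0$. For large $\rho$, $F(x,y)>0$ whenever $D(x,y)>q_0$.*

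*Proof.* Recall that $F\ge F_0$. On the diagonal, $\kappa\ge\lambda$ and $F_0=2h(\kappa h-\gamma)\ge0$.

Let $D>q_0$. If $s\ge-3\rho/4$, the error in (4.4) is at most $C\varepsilon e^{7\rho/4}+o(1)=o(1)$, while $G\ge q_0-1$ by (4.5).

Suppose instead that $w:=\rho+s\in[0,\rho/4)$. Then
$$
4\lambda\zeta\le\langle A(x+y),x+y\rangle\le2w,
$$
so $\zeta\le\frac14$. Since $\kappa>0$ and $h-p=1-2\zeta$,
$$
F_0\ge2(1-\zeta)\big(\kappa(h-p)-\gamma\big)\ge(1-\zeta)(\kappa-2\gamma).
$$
Next, $s-\gamma\ge-\rho(1-h)$ gives $w\ge\gamma+\rho h\ge2\gamma$. Finally, (3.3) and (4.1) give
$$
\kappa\ge\lambda-\frac\varepsilon2(e^{2\rho-w}-1)>\lambda(1-e^{-w})\ge w,
$$
where the last step uses concavity on $[0,\rho/4]$. Hence $F_0>0$. $\square$

### 4.4. Tokens with a neighbor

Let $\mathbb E_x$ denote expectation over $y$ under the attention weights $K(x,y)\,d\mu(y)/\Phi(x)$.

**Lemma 4.4.** *There is $c>0$ such that, for large $\rho$, every $x$ with a neighbor satisfies $\mathbb E_xG\ge c$.*

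*Proof.* Otherwise there is a sequence of such data with $\rho\to\infty$ and $\limsup\mathbb E_xG\le0$. By (4.5), we may assume $\mathbb E_xR\le2$.

Let $x^*$ be a farthest neighbor of $x$. Write $x=\cos\vartheta\,x^*-\sin\vartheta\,u$, with $u\perp x^*$ a unit vector and $0<\vartheta=O(\rho^{-1/2})$. Put $q=\rho\tan^2\vartheta$, so that
$$
D(x,x^*)\le q\le(1+o(1))D(x,x^*).
$$
Along a subsequence, $q\to q_\infty\in[0,q_0]$. Define
$$
T=\frac{\langle u,Ay\rangle}{\sqrt\rho},\qquad t=\frac{\langle u,Ay-\rho x\rangle}{\sqrt\rho}=T+\sqrt q\cos\vartheta .
$$
Since $|Ay|\le\rho$, we have $t^2\le R$. Criticality at $x$ says $\mathbb E_x[Ay]=(\rho-\frac12\mathbb E_xR)x$, so $\mathbb E_xt=O(\sqrt q/\rho)$.

At $x^*$, (2.1) and (3.2) give $\mathbb E_{x^*}T=0$ and $\mathbb E_{x^*}T^2\le1$. The variable $W=\sqrt q\,T+\alpha$ therefore satisfies
$$
\mathbb E_{x^*}\big[W(1-W/4)\big]\ge\frac{q^2}{48}-\frac{\alpha^2}4\ge0,
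$$
where the last inequality holds for $q\le1.8$.

We transfer this inequality to $x$. With $\eta=\frac12(\sec\vartheta-1)=O(q/\rho)$,
$$
\langle x^*-x,Ay\rangle=W-\eta R+\text{a constant independent of }y .
$$
Thus $\mathbb E_x[\chi(W)e^{-\eta R}]\ge0$. Also $W=\sqrt q\,t-b+O(q^2/\rho)$. As $\chi$ is bounded and Lipschitz and $\mathbb E_xR\le2$, we obtain
$$
\mathbb E_x\chi(\sqrt q\,t-b)\ge-Cq/\rho. \tag{4.6}
$$

*Case $q_\infty=0$.* Insert $\chi(w)\le w+Cw^2$ in (4.6) and divide by $q$. Since $b/q\to\frac34$ and $t^2\le R$, this gives $\liminf\mathbb E_xR>0$.

On the other hand, by the choice of $x^*$, every $y$ in the support has $D\le q$ or $D>q_0$. So (4.5) gives
$$
G\ge\tfrac14(q_0-1)\min\{R,R^2\}-q .
$$
Hence $\mathbb E_x\min\{R,R^2\}\to0$, and so $\mathbb E_xR\to0$. This is a contradiction.

*Case $q_\infty>0$.* Pass to a subsequence along which $(t,R)$ converges in law to some $(t_\infty,R_\infty)$, and $\zeta(x,x)\to\zeta_\infty\in[0,1]$. By (4.3), $\mathbb E_x|x-y|^2=O(1/\rho)$, so $\zeta(x,y)\to\zeta_\infty$ in probability.

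The variables $t$ are bounded in $L^2$, so $\mathbb Et_\infty=0$. Passing to the limit in (4.6) and applying Lemma 4.2 gives
$$
\mathbb ER_\infty^2\ge\mathbb Et_\infty^4>1 .
$$
Since also $\mathbb ER_\infty\le2$, we have $0<\mathbb ER_\infty<\mathbb ER_\infty^2$, where the last moment may be infinite. Fatou's lemma now yields
$$
\liminf\mathbb E_xG\ge\mathbb E\big[(1-\zeta_\infty)R_\infty+\zeta_\infty(R_\infty^2-R_\infty)\big]>0,
$$
again a contradiction. $\square$

*Proof of Theorem 2.1(3) for $\lambda_1\ge\rho_0$.* Let $x\in\operatorname{supp}\mu$. If $x$ has no neighbor, then $\mathbb E_xF>0$ by Lemma 4.3, since $\mu\ne\delta_x$. If $x$ has a neighbor, Lemma 4.1 gives
$$
\varepsilon\,\mathbb E_x\frac{|\psi(x)\psi(y)|}{K(x,y)}=\varepsilon\frac{|\psi(x)|}{\Phi(x)}\int|\psi|\le8\varepsilon e^{3\rho/2}=o(1).
$$
Then (4.4) and Lemma 4.4 give $\mathbb E_xF>0$ once $\rho$ exceeds an absolute constant $\rho_0$. Hence $\iint KF=\int\Phi(x)\,\mathbb E_xF\,d\mu(x)>0$, contradicting (4.2). Every stable measure is therefore a point mass, and by Section 3.3 it sits at a top eigenvector. $\square$
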